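# Thin elastic plates made of one material: a characterization of all limit flexural responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a linearly elastic body made of one homogeneous material, which occupies a subset of arbitrary topology of a laterally clamped layer. We determine all the possible limits, as the thickness vanishes, of its dynamic response to transverse body forces on the time scale of bending. The limits are exactly the positive operator valued measures which satisfy two sum rules: their total mass is given by the limit density of material, and their first moment is bounded by the Kirchhoff-Love bending energy of that density. Nonlocal laws and laws with memory are attained, in the sense of weak convergence of the deflections, as soon as they obey these rules. When the limit mass per unit area is bounded from below, we also determine all the limit sequences of eigenfrequencies, and the shortest time in which free vibrations can disappear from the limit deflection.

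## 1 Introduction

Bouchitté, Fragalà and Seppecher [4] looked for the stiffest way of placing a given amount of elastic material in a layer of vanishing thickness, with no restriction on the topology. They found that the problem becomes convex in the limit, and that it is solved by a sandwich. Stiffness under one static load is, however, only one of the properties for which plates are designed. One may wish to place the eigenfrequencies, to prescribe a deflection, or to suppress vibrations. All such problems lead to the same question: *which behaviours can a thin structure have, once the material and its macroscopic distribution are given?* In this paper we answer this question for the response to transverse body forces, in linear elasticity.

**Background on thin plates.** Let $D\subset\mathbb R^2$ be a bounded connected Lipschitz domain, $I=(-1/2,1/2)$ and $Q=D\times I$. A structure lying in the layer $D\times\delta I$ is represented by a subset $\omega_\delta$ of $Q$. Up to subsequences, the functions $1_{\omega_\delta}$ converge weakly star to a *density* $\theta\in L^\infty(Q;[0,1])$. The limit compliance found in [4] is that of the Kirchhoff-Love plate whose energy is weighted by $\theta$. For a deflection $w=w(x_1,x_2)$, the bending form of this plate is

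$$b_\theta(w):=\inf\Big\{\int_Q\overline j\big(e(\zeta)-x_3\nabla^2w\big)\,\theta\,dx\ :\ \zeta\in C_c^\infty(D;\mathbb R^2)\Big\},\tag{1.1}$$

where $e$ denotes the symmetric gradient and $\overline j$ is the plane stress form of the material.

**Setting of the problem.** Let $\delta^2\lambda_k$ be the squared eigenfrequencies of the three-dimensional structure, and let $u_k$ be its rescaled normalized modes. Its deflection under any time dependent transverse body force is determined by the measures $\mu_f$ defined by

$$\int\varphi\,d\mu_f:=\sum_k\varphi(\lambda_k)\Big(\int_{\omega_\delta}f\,(u_k)_3\,dx\Big)^2,\qquad f\in L^2(Q),\quad\varphi\in C([0,\infty]).\tag{1.2}$$

We want to describe all the limits of $(1_{\omega_\delta},(\mu_f))$ as $\delta\to0$. No periodicity, connectedness or uniform Korn inequality is assumed.

**Previous contributions.** In statics, Milton and Cherkaev [16] showed that every elasticity tensor can be approached by composites. Camar-Eddine and Seppecher [6] proved that every nonnegative, lower semicontinuous and objective quadratic functional is a limit of three-dimensional elastic energies. Both results use constituents of unbounded stiffness. For one material mixed with void, the local static effective tensors were studied in [14, 15] and more recently in [2]. From [14, 15] we borrow the idea of softening an optimal structure by mechanisms of negligible volume.

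In dynamics, the responses of finite networks were characterized in [17, 11], where masses and spring constants can be chosen freely. Particular continuum models with memory or band gaps are known to arise from high contrast homogenization: see [19] and, for plates, [5]. The prescription of finitely many eigenvalues of a Laplacian goes back to [9]. We are not aware of an earlier characterization of the dynamic responses of an elastic continuum in which both the material and its density are prescribed.

**Synopsis of the results.** Our main result, Theorem 2.3, states that a family of positive measures $\mu_f$ on $[0,\infty]$, quadratic in $f$, is a limit with density $\theta$ if and only if

$$\mu_f([0,\infty])=\int_Qf^2\theta\,dx\quad\forall f\in L^2(Q),\qquad\qquad\int\lambda\,d\mu_w\le b_\theta(w)\quad\forall w\in C_c^\infty(D).\tag{1.3}$$

The density is arbitrary and the material may be anisotropic. Thus the energy found in [4] is, together with the mass, the only obstruction to the design of the flexural response. This has several consequences.

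- The set of limits is compact and convex. It gives the relaxation of every design problem whose cost is continuous for the convergence of responses.
- For loads independent of $x_3$, every limit response with a given mass per unit area is attained by structures whose limit density is the symmetric sandwich.
- If the mass per unit area is bounded from below, the limit spectra are exactly the nonnegative nondecreasing sequences which lie termwise below the Kirchhoff-Love spectrum.
- Under the same assumption, free vibrations can be made to disappear from the weak limit of the deflection after half the fundamental Kirchhoff-Love period, and no sooner.

Thinness is essential to the construction. At fixed thickness, the finite speed of elastic waves forbids instantaneous interaction between distant points, whatever the geometry. In a thin plate, in-plane waves are faster than macroscopic bending waves by a factor of order $1/\delta$. A light ply which slides in its own plane can therefore carry a signal across the whole plate, with no inertia on the time scale of bending. We cut the material into small tiles, and use such plies to drive the transverse displacements of all the tiles at once.

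**Outline of the paper.** In Section 2 we prove that (1.3) is necessary, and we state the main results. In Section 3 we give a convergence criterion and let $\delta\to0$ for a fixed rescaled geometry. In Section 4 we show that linear couplings between parallel plies can be built out of the given material. In Section 5 we use them to add any nonnegative operator of finite rank, with continuous range, to the compliance operator of a plate. In Section 6 we prove the main results. Section 7 contains examples and open questions.

## 2 The limit responses of thin plates

We write $x=(x',x_3)$ and $u=(u',u_3)$, and we denote by $e'(u)$ the block $(e_{\alpha\beta}(u))_{\alpha,\beta=1,2}$. The material has unit mass density and stored energy $j/2$, where $j$ is a positive definite quadratic form on $\mathbb R^{3\times3}_{\rm sym}$. For $A\in\mathbb R^{2\times2}_{\rm sym}$ and $\xi\in\mathbb R^3$, let $(A|\xi)$ be the symmetric matrix with upper left block $A$ and last column $\xi$. Then

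$$\overline j(A):=\min_\xi j\big((A|\xi)\big)=j\big((A|XA)\big)$$

for a suitable linear map $X$. All Hilbert spaces are real.

### 2.1 Scaling and responses

A *design* is an open set $\omega\subset Q$ which is a finite union of Lipschitz domains. Korn's second inequality and Rellich's theorem hold on such sets. We denote by $V(\omega)$ the closure in $H^1(\omega;\mathbb R^3)$ of the fields which vanish near $\partial D\times\overline I$.

As in [4], the physical displacement is written as $(u',\delta^{-1}u_3)(x',x_3/\delta)$. The stiffness and mass forms become

$$a^\delta_\omega(u):=\int_\omega j(e^\delta(u))\,dx,\qquad m^\delta_\omega(u):=\int_\omega\big(\delta^2|u'|^2+u_3^2\big)\,dx,$$

where $e^\delta_{\alpha\beta}=e_{\alpha\beta}$, $e^\delta_{\alpha3}=\delta^{-1}e_{\alpha3}$ and $e^\delta_{33}=\delta^{-2}e_{33}$. Let $A^\delta_\omega$ be the operator associated with $a^\delta_\omega$ on $V(\omega)$ for the scalar product $m^\delta_\omega$. It has eigenvalues $0\le\lambda^\delta_1(\omega)\le\lambda^\delta_2(\omega)\le\dots$ and an orthonormal basis of eigenfunctions $u_k$. These define the measures (1.2).

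For a density $\theta$, set $H_\theta:=L^2(Q,\theta\,dx)$, with scalar product $\langle\cdot,\cdot\rangle_\theta$.

**Definition 2.1** A *response* is a pair $(\theta,\Sigma)$, where $\theta$ is a density and $\Sigma$ is a weakly countably additive Borel measure on $[0,\infty]$, with values in the nonnegative self-adjoint operators on $H_\theta$, such that $\Sigma([0,\infty])=\mathrm{Id}$. We write $\mu_f:=\langle\Sigma(\cdot)f,f\rangle_\theta$. We say that $(\theta_n,\Sigma_n)\to(\theta,\Sigma)$ if $\theta_n\overset*\rightharpoonup\theta$ and $\mu^n_f\overset*\rightharpoonup\mu_f$ on $[0,\infty]$ for every $f\in L^2(Q)$.

Equivalently, a response is a density together with a family of positive measures $(\mu_f)_{f\in L^2(Q)}$, quadratic in $f$, which satisfies the first rule in (1.3). Convex combinations of responses are understood in this representation. By Parseval's identity for $fe_3$, formula (1.2) defines a response $(1_\omega,\Sigma^\delta_\omega)$.

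The quadratic forms $f\mapsto\int\varphi\,d\mu_f$ are bounded by $\|\varphi\|_\infty\|f\|_{L^2(Q)}^2$, so convergence can be tested on countably many $f$ and $\varphi$. A diagonal argument then shows that *the space of responses is compact and metrizable*.

This convergence has a direct meaning. Let $f\in L^1_{\rm loc}([0,\infty);L^2(Q))$, and let $u$ solve $\ddot u+A^\delta_\omega u=f(t)e_3$ with zero initial data. Then $u_3(t)$ equals

$$\int_0^t\int_{[0,\infty]}\frac{\sin\big((t-t')\sqrt\lambda\big)}{\sqrt\lambda}\,d\Sigma(\lambda)\,f(t')\,dt'\tag{2.1}$$

with $\Sigma=\Sigma^\delta_\omega$. The kernel is continuous on $[0,\infty]$. Hence, if the responses of designs $\omega_\delta$ converge to $(\theta,\Sigma)$, then $1_{\omega_\delta}u_3(t)$ converges weakly in $L^2(Q)$ to $\theta$ times (2.1). Conversely, (2.1) determines $\Sigma$, by Laplace transform.

A *closed form* is a lower semicontinuous quadratic functional $b:H_\theta\to[0,\infty]$, whose domain need not be dense. By the spectral theorem, closed forms correspond to projection valued measures $\Sigma$ through $b(v)=\int\lambda\,d\mu_v$. Here $\Sigma(\{\infty\})$ projects on the orthogonal complement of the domain. We denote by $\lambda_k(b)$ the min-max values of $b$. If $\lambda_1(b)>0$, the *compliance operator* $G:=\int\lambda^{-1}d\Sigma$ is bounded, and

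$$\langle Gf,f\rangle_\theta=\sup_v\big\{2\langle f,v\rangle_\theta-b(v)\big\}.\tag{2.2}$$

### 2.2 The Kirchhoff-Love bound

For an open set $\omega\subset\mathbb R^3$ we put

$$KL(\omega):=\{u\in H^1(\omega;\mathbb R^3):e(u)e_3=0\},\qquad a_\omega(u):=\int_\omega\overline j(e'(u))\,dx.$$

For a planar Lipschitz domain $S$, let $K(S)$ be the space of the fields

$$u=(\zeta-x_3\nabla w,\ w),\qquad\zeta\in H^1(S;\mathbb R^2),\quad w\in H^2(S),$$

with squared norm $\|\zeta\|_{H^1}^2+\|w\|_{H^2}^2$. These fields are defined for every $x_3$. If $J$ is a bounded interval, $KL(S\times J)$ consists of their restrictions [7]. We write $K_0(D)$ when $\zeta\in H^1_0$ and $w\in H^2_0$.

We call $\theta$ *nondegenerate* if $\int_I\theta(x',x_3)\,dx_3\ge c>0$ for a.e. $x'\in D$. Since $\theta\le1$, this implies

$$\int_I|A-x_3B|^2\theta\,dx_3\ge c'\big(|A|^2+|B|^2\big)\qquad\forall A,B\in\mathbb R^{2\times2}_{\rm sym},\tag{2.3}$$

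with $c'>0$ depending only on $c$. In this case (1.1) is an equivalent squared norm on $H^2_0(D)$. Extended by $+\infty$, it is a closed form on $H_\theta$. We denote by $\lambda_k(\theta)$ its eigenvalues, and by $G_\theta$ its compliance operator, which is compact.

We shall use the classical corrector. For $\xi\in H^1(Q;\mathbb R^3)$ vanishing near $\partial D\times\overline I$, set

$$\Phi^\delta\xi:=\int_0^{x_3}\big(2\delta\xi_1,\,2\delta\xi_2,\,\delta^2\xi_3\big)(x',s)\,ds.$$

A direct computation gives, for $u\in KL(\omega)$ and $\omega\subset Q$,

$$\big\|e^\delta(u+\Phi^\delta\xi)-(e'(u)|\xi)\big\|_{L^2(\omega)}\le C\delta\|\xi\|_{H^1(Q)}.\tag{2.4}$$

**Proposition 2.2** *Assume that $(1_{\omega_\delta},\Sigma^\delta_{\omega_\delta})\to(\theta,\Sigma)$ along a sequence $\delta\to0$. Then*

$$\int_{[0,\infty]}\lambda\,d\mu_w\le b_\theta(w)\qquad\forall w\in C_c^\infty(D).\tag{2.5}$$

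*If $\theta$ is nondegenerate, then also $\limsup\lambda^\delta_k(\omega_\delta)\le\lambda_k(\theta)$ for every $k$.*

PROOF. Let $u=(\zeta-x_3\nabla w,w)$, with $\zeta$ and $w$ smooth and compactly supported, and let $u^\delta:=u+\Phi^\delta Xe'(u)$. By (2.4), $j(e^\delta(u^\delta))\to\overline j(e'(u))$ in $L^1(Q)$. Therefore

$$a^\delta_{\omega_\delta}(u^\delta)\to\int_Q\overline j(e'(u))\,\theta\,dx,\qquad m^\delta_{\omega_\delta}(u^\delta-we_3)\to0.\tag{2.6}$$

The operator $\min(A^\delta_{\omega_\delta},N)$ has norm at most $N$, and its form is bounded by $a^\delta_{\omega_\delta}$. Hence

$$\int\min(\lambda,N)\,d\mu^\delta_w\le a^\delta_{\omega_\delta}(u^\delta)+o(1).$$

We obtain (2.5) by letting $\delta\to0$, then $N\to\infty$, and by minimizing in $\zeta$. Since $u^\delta$ depends linearly on $u$, the last assertion follows from (2.6) and the min-max principle. □

### 2.3 Main results

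A response is *attainable* if there are designs $\omega_\delta$, defined for all $\delta>0$, whose responses converge to it as $\delta\to0$.

**Theorem 2.3 (characterization of the limit responses)** *For any response $(\theta,\Sigma)$, the following conditions are equivalent:*

*(i) it is the limit of responses of designs along some sequence $\delta\to0$;*

*(ii) it satisfies (2.5);*

*(iii) it is attainable.*

**Theorem 2.4 (characterization of the limit spectra)** *Let $\theta$ be nondegenerate.*

*(i) Let $b\le b_\theta$ be a closed form on $H_\theta$ with compact resolvent. Its response is attained by designs such that $\lambda^\delta_k(\omega_\delta)\to\lambda_k(b)$ for every $k$.*

*(ii) Given real numbers $\ell_k$, there are designs with $1_{\omega_\delta}\overset*\rightharpoonup\theta$ and $\lambda^\delta_k(\omega_\delta)\to\ell_k$ for every $k$ if and only if*

$$0\le\ell_1\le\ell_2\le\dots\qquad\text{and}\qquad\ell_k\le\lambda_k(\theta)\quad\forall k.$$

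For loads independent of $x_3$, the answer is two-dimensional and explicit. Define responses over $D$ as in Definition 2.1, with $Q$ replaced by $D$. The *reduced response* of $(\theta,\Sigma)$ is the response over $D$ given by the mass per unit area $\rho:=\int_I\theta\,dx_3$ and by $(\mu_f)_{f\in L^2(D)}$. Set

$$\theta_\rho:=1_{\{|x_3|>(1-\rho(x'))/2\}},\qquad b^*_\rho(w):=\int_D\frac{1-(1-\rho)^3}{12}\ \overline j(\nabla^2w)\,dx'.$$

**Corollary 2.5 (universality of the sandwich)** *A response $(\rho,\Sigma)$ over $D$ is a limit, as $\delta\to0$, of reduced responses of designs if and only if $\int\lambda\,d\mu_w\le b^*_\rho(w)$ for all $w\in C^\infty_c(D)$. In this case the designs can be chosen with limit density $\theta_\rho$.*

**Corollary 2.6 (relaxation)** *The set $\mathcal K$ of the responses satisfying (2.5) is compact and convex. For every continuous real function $\mathcal J$ on the space of responses,*

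$$\lim_{\delta\to0}\ \inf_\omega\mathcal J(1_\omega,\Sigma^\delta_\omega)=\min_{\mathcal K}\mathcal J.$$

**Remark 2.7** If the limit $\Sigma$ is projection valued, the deflections converge strongly, in the sense that their norms converge as well. Indeed, let $v_\delta$ be the third component of $\varphi(A^\delta_{\omega_\delta})(fe_3)$, with $\varphi\in C([0,\infty])$, and let $v=\int\varphi\,d\Sigma\,f$. Then $1_{\omega_\delta}v_\delta\rightharpoonup\theta v$, and

$$\int_{\omega_\delta}v_\delta^2\,dx\le\int\varphi^2d\mu^\delta_f\ \longrightarrow\ \int\varphi^2d\mu_f=\|v\|_\theta^2.$$

## 3 Convergence of plate systems

The designs will be obtained through several successive limits, which we treat in a common framework.

A *system* is a quadruple $(\theta,V,a,\pi)$. Here $\theta$ is a density, $V$ is a Hilbert space with squared norm $a$, and $\pi:V\to L^2(Q)$ is a compact linear map, which gives the deflection. It defines the closed form

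$$b(v):=\min\{a(u):\pi u=v\text{ in }H_\theta\},$$

whose compliance operator is $\pi\pi^*$ when $\pi$ is viewed as a map into $H_\theta$. The *data* of the system are the response of $b$ and the sequence $(\lambda_k(b))\in[0,\infty]^{\mathbb N}$. Similarly, the data of a design at thickness $\delta$ are its response and its eigenvalues.

Data form a metrizable space. We call them, or the system they come from, *attainable* if their distance from the set of data of designs at thickness $\delta$ tends to zero with $\delta$. By the triangle inequality, *a limit of attainable data is attainable*. The same holds for responses alone.

The next lemma is a version of a standard criterion, *cf.* [13]. Given $\theta_n\overset*\rightharpoonup\theta$ and $v_n,v\in L^2(Q)$, we write $v_n\leadsto v$ if $\int_Q|v_n-v|^2\theta_n\,dx\to0$.

**Lemma 3.1** *Let $(\theta_n,V_n,a_n,\pi_n)$ and $(\theta,V,a,\pi)$ be systems with $\theta_n\overset*\rightharpoonup\theta$. Assume that:*

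*(C1) if $a_n(u_n)$ is bounded along a subsequence, there are a further subsequence and $u\in V$ such that $\pi_nu_n\leadsto\pi u$ and $a(u)\le\liminf a_n(u_n)$;*

*(C2) there are linear maps $L_n:V\to V_n$ such that $\pi_nL_nu\leadsto\pi u$ and $\limsup a_n(L_nu)\le a(u)$ for all $u\in V$.*

*Then the data converge.*

PROOF. If $v_n\leadsto v$ and $\tilde v_n\leadsto\tilde v$, then $\langle v_n,\tilde v_n\rangle_{\theta_n}\to\langle v,\tilde v\rangle_\theta$. For $s>0$ we have

$$\int\frac{d\mu_f}{\lambda+s}=\sup_{u\in V}\Big\{2\langle f,\pi u\rangle_\theta-a(u)-s\|\pi u\|_\theta^2\Big\},\tag{3.1}$$

and the maximizer satisfies $a(u)\le\|f\|_\theta^2/s$. Thus (C1) and (C2) imply the convergence of these suprema. The functions $1$ and $(\lambda+s)^{-1}$ span a dense subspace of $C([0,\infty])$, so the responses converge.

Applying $L_n$ to $k$-dimensional subspaces gives $\limsup\lambda_k(b_n)\le\lambda_k(b)$. Conversely, suppose that $\lambda_k(b_n)\to\ell<\infty$ along a subsequence. Choose $u_{n,1},\dots,u_{n,k}$ such that the $\pi_nu_{n,i}$ are orthonormal and $a_n(\sum c_iu_{n,i})\le\lambda_k(b_n)|c|^2$ for all $c\in\mathbb R^k$. By (C1) we may assume that $\pi_nu_{n,i}\leadsto v_i$, and the $v_i$ are orthonormal in $H_\theta$. Applying (C1) to each linear combination gives $b(\sum c_iv_i)\le\ell|c|^2$. Hence $\lambda_k(b)\le\ell$. □

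We call a design *anchored* if $u\in V(\omega)$ and $e(u)=0$ imply $u=0$. In this case, by Korn's inequality and compactness, $\|e(u)\|_{L^2(\omega)}$ is an equivalent norm on $V(\omega)$. The following proposition is the classical dimension reduction [7, 8], carried out on a set which need not be a cylinder.

**Proposition 3.2** *If $\omega$ is anchored, the system*

$$\mathcal S_\omega:=\big(1_\omega,\ V(\omega)\cap KL(\omega),\ a_\omega,\ u\mapsto1_\omega u_3\big)$$

*is attained by the constant family $\omega_\delta=\omega$.*

PROOF. Consider first the systems $(1_\omega,V(\omega),a^\delta_\omega,u\mapsto1_\omega u_3)$, with $\delta\le1$. A sequence of bounded energy is bounded in $H^1(\omega)$, and its weak limits belong to $KL(\omega)$. Since $j(e^\delta(u))\ge\overline j(e'(u))$, condition (C1) holds.

For (C2), take linear maps $R_\delta:L^2(Q)\to C_c^\infty(Q)$ which converge strongly to the identity, so slowly that $\delta\|R_\delta\|_{L^2\to H^1}\to0$. By (2.4), we can choose $L_\delta u:=u+\Phi^\delta R_\delta(1_\omega Xe'(u))$.

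It remains to restore the in-plane inertia. We have $0\le m^\delta_\omega(u)-\int_\omega u_3^2\,dx\le C\delta^2a^\delta_\omega(u)$. Thus replacing $\int_\omega u_3^2\,dx$ by $m^\delta_\omega(u)$ changes the reciprocals of the eigenvalues by at most $C\delta^2$. It changes the supremum in (3.1) by a factor between $(1+Cs\delta^2)^{-1}$ and $1$. □

From now on the parameter $\delta$ plays no role: it is enough to approximate by systems $\mathcal S_\omega$.

## 4 Stacks of coupled plies

A *stack* consists of the following objects.

- Finitely many *plies* $P_l=D_l\times J_l$, $l=0,\dots,L$, with disjoint closures. Here $J_l\Subset I$ are open intervals, $D_0=D$, and $D_l\Subset D$ are connected Lipschitz domains for $l\ge1$.
- A height $z\in I\setminus\bigcup_l\overline J_l$.
- Finitely many *links* $(S,c)$. Here $S\subset D$ is open, $c=(c_0,\dots,c_L)\in(\mathbb R^3)^{L+1}$ is nonzero, $\sum_lc_l=0$, and $S\subset D_l$ whenever $c_l\ne0$.

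On $V:=K_0(D)\times\prod_{l\ge1}K(D_l)$, whose natural norm we denote by $\|\cdot\|$, consider

$$a(u):=\sum_la_{P_l}(u^l)+\sum_{(S,c)}\int_S\Big(\sum_lc_l\cdot u^l(x',z)\Big)^2dx'.\tag{4.1}$$

The stack is *coercive* if $a(u)=0$ implies $u=0$. By Korn's inequality and compactness, $a$ is then equivalent to $\|\cdot\|^2$. A coercive stack defines a system, with $\theta=1_{\bigcup P_l}$, with $\pi u=u^l_3$ on $P_l$, and with $\pi u=0$ outside the plies.

**Proposition 4.1** *Every coercive stack is attainable.*

Each link will be replaced by many small copies of a fixed elastic piece. Let $B$ be the unit disc. A *connector with $n$ terminals* is a connected finite union of Lipschitz domains $Y\subset B\times(-1,1)$ which contains $n$ cylinders $Y_i=B_i\times(-1,1)$. The $B_i$ are discs, and we require the concentric discs $3B_i$ of triple radius to be disjoint and contained in $B$.

Given fields $U_i\in KL(Y_i)$, extend their components $(\zeta,w)$ from the discs $B_i$ to $B$. This yields $Z\in KL(Y)$, depending linearly on the $U_i$, such that

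$$Z=U_i\ \text{ on }Y_i,\qquad\|Z\|^2_{H^1(Y)}\le C\sum_i\|U_i\|^2_{H^1(Y_i)}.\tag{4.2}$$

Since $Y$ is connected, we also have

$$\|U\|^2_{H^1(Y)}\le C\big(a_Y(U)+\|U\|^2_{L^2(Y_1)}\big)\qquad\forall U\in KL(Y).\tag{4.3}$$

Therefore, for $v\in(\mathbb R^3)^n$, the problem

$$q_Y(v):=\min\{a_Y(U):U\in KL(Y),\ U=v_i\text{ on }Y_i\}$$

has a unique solution $U_v$, which is linear in $v$.

**Lemma 4.2** *Let $n\ge2$, and let $c_1,\dots,c_n\in\mathbb R^3$ have zero sum. Set $\ell(v):=\sum_ic_i\cdot v_i$. Then $\ell^2$ is a limit of forms $\kappa q_Y$, where $\kappa>0$ and $Y$ is a connector with $n$ terminals.*

PROOF. *Step 1: a funicular polygon.* Put $s_k:=c_1+\dots+c_k$, $p_1:=0$ and $p_{k+1}:=p_k+s_k$ for $k<n$. By density and homogeneity, we may assume that:

- $|p_k|<1/2$ for all $k$;
- no four of the points $p_k$ are coplanar;
- their horizontal projections are distinct, and no three of them are collinear.

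For $1<k<n$, the horizontal projections of $s_{k-1}$, $s_k$ and $c_k$ are then pairwise independent. Set $\tilde p_1:=p_1$, $\tilde p_n:=p_n$, and $\tilde p_k:=p_k+\eta c_k$ for $1<k<n$. We call *bars* the segments $[p_k,p_{k+1}]$, and the segments $[p_k,\tilde p_k]$ with $1<k<n$.

For a small fixed $\eta>0$, no bar is vertical and bars meet only at common endpoints. Moreover, the vertical lines through the points $\tilde p_i$ are distinct, and each of them meets the bars only at $\tilde p_i$.

We call *bodies* the cylinders $Y_i$ having these lines as axes, and balls $N_k$ centred at $p_k$ for $1<k<n$. Fix their radii so small that the discs $3B_i$ are admissible, the bodies have disjoint closures, and each closed body meets only the bars ending at it, within the adjacent quarter of their length.

For a bar $[p,p+d]$, let $T$ be the invertible matrix whose columns are $d$, a horizontal unit vector orthogonal to $d$, and $e_3$. Thicken the bar into the prism $p+T\big((0,1)\times(-\sigma,\sigma)^2\big)$. For small $\sigma$, the union $Y^\sigma$ of the bodies and the prisms is a connector, and distinct prisms overlap only inside bodies. The change of variables

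$$\hat U(y):=T^{\mathsf T}U(p+Ty),\qquad e(\hat U)=T^{\mathsf T}e(U)\,T,\tag{4.4}$$

preserves the constraint $e(U)e_3=0$, because $Te_3=e_3$. Note that $\hat U_1=d\cdot U$.

Finally, let $h_1:=v_1$ and $h_n:=v_n$, and let $h_2,\dots,h_{n-1}\in\mathbb R^3$ be arbitrary. Summation by parts gives

$$\ell(v)=\sum_{1<k<n}c_k\cdot(v_k-h_k)-\sum_{k<n}s_k\cdot(h_{k+1}-h_k).\tag{4.5}$$

Each term is a fixed multiple of the elongation of one bar, when $p_k$ is displaced by $h_k$ and $\tilde p_k$ by $v_k$.

*Step 2: lower bound.* Let $U$ be admissible for $q_{Y^\sigma}(v)$, and set $E:=a_{Y^\sigma}(U)$. All constants below are independent of $\sigma$. By Korn's inequality, on each body there is a rigid displacement $R$ with $\|U-R\|^2_{L^2}\le CE$. On $Y_i$ we take $R=v_i$. We let $h_k$ be the value at $p_k$ of the rigid displacement of $N_k$.

Each prism has two end pieces, of fixed length and of volume of order $\sigma^2$, which lie inside the bodies. Since $\partial_1\hat U_1=e_{11}(\hat U)$, the averages of $d\cdot U$ on these two pieces differ by at most $C\sigma^{-1}E^{1/2}$. By the Cauchy-Schwarz inequality, each of them differs by at most $C\sigma^{-1}E^{1/2}$ from the corresponding average of $d\cdot R$. This last average is the value of $d\cdot R$ at the endpoint of the bar, because $d\cdot R$ is affine and constant along the axis.

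Thus every term in (4.5) is bounded by $C\sigma^{-1}E^{1/2}$, and

$$\sigma^2\ell(v)^2\le C\,q_{Y^\sigma}(v).$$

*Step 3: upper bound.* Since $s_{k-1}$ and $c_k$ are independent, we can choose $h_2,\dots,h_{n-1}$ successively, linearly in $v$, so that

$$s_{k-1}\cdot(h_k-h_{k-1})=0,\qquad c_k\cdot(h_k-v_k)=0.$$

By (4.5), all the elongations then vanish, except $s_{n-1}\cdot(h_n-h_{n-1})=-\ell(v)$. Set $U=h_k$ on $N_k$ and $U=v_i$ on $Y_i$.

In each prism we must join two constant fields. Let $\gamma\in\mathbb R^3$ be their difference in the coordinates (4.4), so that $\gamma_1$ is the elongation. Take a smooth function $\chi=\chi(y_1)$, equal to $0$ for $y_1\le1/3$ and to $1$ for $y_1\ge2/3$. Add to the first constant the field

$$\big(\chi\gamma_1-\chi'\,(y_2\gamma_2+y_3\gamma_3),\ \chi\gamma_2,\ \chi\gamma_3\big).$$

Its only nonzero strain component is $e_{11}=\chi'\gamma_1-\chi''(y_2\gamma_2+y_3\gamma_3)$. The resulting field is therefore admissible, and

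$$q_{Y^\sigma}(v)\le C\sigma^2\big(\ell(v)^2+\sigma^2|v|^2\big).$$

Along a sequence $\sigma\to0$, the forms $\sigma^{-2}q_{Y^\sigma}$ converge to a quadratic form lying between $C^{-1}\ell^2$ and $C\ell^2$. Such a form is a positive multiple of $\ell^2$. □

PROOF OF PROPOSITION 4.1. For a given link, let $l_1,\dots,l_n$ be the indices with $c_l\ne0$. By Lemma 4.2, we can approximate its contribution to (4.1) by

$$\kappa\int_Sq_Y\big(u^{l_1}(x',z),\dots,u^{l_n}(x',z)\big)\,dx'.\tag{4.6}$$

The approximation is uniform on the unit ball of $V$, so it preserves coercivity and Lemma 3.1 applies. It is thus enough to treat a coercive form $a$ in which every link has the form (4.6), with $Y$ and $\kappa$ fixed. We shall approximate this system by systems $\mathcal S_{\omega_\varepsilon}$.

*Step 1: the designs.* Divide the plane into square cells of side $\varepsilon$. A cell is *used* by a link if its closure lies in $S$ and meets none of the curves $\partial D_l$. The part of $S$ outside the used cells has measure $o(1)$ as $\varepsilon\to0$.

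Set $r:=\kappa\varepsilon^2$. In each used cell choose a disc $x_0+rB$, the discs chosen for different links being disjoint. At each such disc, modify the union of the plies as follows:

- for each $i$, remove the closed cylinder over $x_0+r(2B_i)$ from all the plies other than $P_{l_i}$;
- add the *posts* $(x_0+rB_i)\times I$;
- add the small connector $(x_0,z)+rY$.

For small $\varepsilon$ we obtain a design $\omega_\varepsilon$. Each post meets only its own ply, and the connectors meet no ply. The volume added or removed is $O(\varepsilon^2)$, so $1_{\omega_\varepsilon}\to\theta$ in $L^1(Q)$.

Let $u\in V(\omega_\varepsilon)\cap KL(\omega_\varepsilon)$. On each perforated ply, $u$ has the form $(\zeta-x_3\nabla w,w)$. On a post it is given by the same formula as on the ply to which the post is attached.

We extend $(\zeta,w)$ to each hole from the surrounding annulus $x_0+r(3B_i\setminus\overline{2B_i})$. To do so we subtract a rigid displacement from $\zeta$ and an affine function from $w$, extend, and add them back. The $L^2$ norms of $e(\zeta)$ and $\nabla^2w$ in the hole are then bounded by those in the annulus, with a constant invariant under dilations (*cf.* [18]). We obtain $\tilde u\in V$, which agrees with $u$ on the perforated plies and satisfies

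$$\sum_la_{P_l}(\tilde u^l)\le C\,a_{\omega_\varepsilon}(u).\tag{4.7}$$

*Step 2: estimates on the connectors.* In this step $\tilde u$ is any element of $V$ which agrees with $u$ on the perforated plies. Fix a link. In a used cell $F$, put $U(y):=u((x_0,z)+ry)$, and let $v_i$ be the average of $\tilde u^{l_i}(\cdot,z)$ over $F$. The energy of $u$ in the small connector is $r\,a_Y(U)$.

For $g\in H^1(F)$ with average $\bar g$, Hölder's inequality and the Sobolev-Poincaré inequality in $L^4(F)$ give

$$\frac1{r^2}\int_{x_0+rB}|g-\bar g|^2\le\frac Cr\Big(\int_F|g-\bar g|^4\Big)^{1/2}\le C\,\frac\varepsilon r\int_F|\nabla g|^2.$$

We apply this to $g=\tilde u^{l_i}(\cdot,z)$. If $(\zeta,w)$ are the components of $\tilde u^{l_i}$, on $Y_i$ we have

$$U(y)=g(x_0+ry')-ry_3\,\big(\nabla w(x_0+ry'),0\big).$$

It follows that

$$\|U-v_i\|^2_{H^1(Y_i)}\le C\,\frac\varepsilon r\int_F\big(|\nabla\zeta|^2+|\nabla w|^2+|\nabla^2w|^2\big)\,dx'.$$

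Let $Z$ be the lifting (4.2) of the fields $U-v_i$. Summing over the used cells, we get

$$\sum_Fr\,\|Z\|^2_{H^1(Y)}\le C\varepsilon\|\tilde u\|^2.\tag{4.8}$$

By Poincaré's inequality, and by the $L^4$ bound on the unused part of $S$, we also have

$$\sum_Fr\,q_Y(v)=\kappa\int_Sq_Y\big(\tilde u^{l_1}(\cdot,z),\dots,\tilde u^{l_n}(\cdot,z)\big)\,dx'+o(1)\|\tilde u\|^2,\tag{4.9}$$

where $o(1)$ is uniform in $\tilde u$. The field $U-Z$ is admissible for $q_Y(v)$. Hence, by (4.8) and Minkowski's inequality,

$$\Big(\sum_Fr\,q_Y(v)\Big)^{1/2}\le\Big(\sum_Fr\,a_Y(U)\Big)^{1/2}+C\varepsilon^{1/2}\|\tilde u\|.\tag{4.10}$$

Next, (4.3) and (4.8) give $\sum_Fr^3\|U\|^2_{L^2(Y)}\le Cr^2\big(a_{\omega_\varepsilon}(u)+\|\tilde u\|^2\big)$. On the posts we use the embedding $H^2\subset L^\infty$. Together these yield

$$\int_{\text{posts and connectors}}u_3^2\,dx\le C\varepsilon^2\big(a_{\omega_\varepsilon}(u)+\|\tilde u\|^2\big).\tag{4.11}$$

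*Step 3: condition (C1).* Let $\tilde u$ be the extension of Step 1. By (4.7), (4.9) and (4.10),

$$a(\tilde u)\le C\,a_{\omega_\varepsilon}(u)+o(1)\|\tilde u\|^2.$$

Since $a$ is coercive, $\|\tilde u\|^2\le C\,a_{\omega_\varepsilon}(u)$ for small $\varepsilon$. Together with (4.3), this shows that $\omega_\varepsilon$ is anchored.

Now let $a_{\omega_\varepsilon}(u_\varepsilon)$ be bounded. Up to subsequences, $\tilde u_\varepsilon\rightharpoonup u$ in $V$. Rellich's theorem and (4.11) give $1_{\omega_\varepsilon}(u_\varepsilon)_3\leadsto\pi u$. The strains on the perforated plies, extended by zero, converge weakly to $e'(u^l)$, so the energies of the plies are lower semicontinuous. By (4.9) and (4.10), the lower limit of the energy of the connectors of each link is at least (4.6). Since plies and connectors are disjoint, (C1) follows.

*Step 4: condition (C2).* Given $u\in V$, define $L_\varepsilon u$ as $u^l$ on the perforated ply $P_l$ and on its posts. This prescribes $U$ on the cylinders $Y_i$, and hence determines $v$ and $Z$ as in Step 2, with $\tilde u=u$. On each connector we take $U:=U_v+Z$. The definitions agree on the overlaps, and they are linear in $u$.

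The energy of the posts tends to zero, since their cross sections have vanishing total area. By (4.8) and (4.9), the energy of the connectors of each link tends to (4.6). Finally, (4.11) gives the convergence of the deflections.

We conclude by Lemma 3.1 and Proposition 3.2. □

## 5 Finite rank softening of a plate

Let $\theta$ be nondegenerate, and let $g=(g_1,\dots,g_N)\in L^2(Q)^N$. We denote by $\mathcal P(\theta,g)$ the system with density $\theta$ and

$$V=K_0(D)\times\mathbb R^N,\qquad a(U,t)=\int_Q\overline j(e'(U))\,\theta\,dx+|t|^2,\qquad\pi(U,t)=U_3+\sum_it_ig_i.$$

Its compliance operator is

$$G_\theta+\sum_i\langle g_i,\cdot\,\rangle_\theta\,g_i.\tag{5.1}$$

**Theorem 5.1** *If $\theta$ is nondegenerate and $g_1,\dots,g_N\in C(\overline Q)$, then $\mathcal P(\theta,g)$ is attainable.*

We first treat a plate made of finitely many tiles. This is where the sliding plies are used.

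**Lemma 5.2** *Let $P_0=D\times J_0$ and $P_m=S_m\times J_m$, $m=1,\dots,M$, be plies as in Section 4, and let $\theta$ be the characteristic function of their union. Assume that $g_i$ equals a constant $g_{im}$ on each tile $P_m$ with $m\ge1$, and vanishes elsewhere. Then $\mathcal P(\theta,g)$ is attainable.*

PROOF. Choose a connected Lipschitz domain $D'\Subset D$ containing all the $S_m$. Let $\Lambda$ be large. Above all the given plies, add $N$ plies $D'\times J'_i$ of thickness $|J'_i|=1/\Lambda$, and fix a height $z$ at a positive distance from all the plies, independent of $\Lambda$.

Denote by $U$, $u^m$ and $W^i$ the fields of $P_0$, of $P_m$ and of the new plies. Set

$$\tau_i:=\Lambda^{-1}(W^i-U)_1(\cdot,z).$$

For $\beta>0$, we add to the energies of the plies the terms

$$\sum_i\frac1{|D'|}\int_{D'}\tau_i^2+\beta\sum_i\int_{D'}\big((W^i-U)_2^2+(W^i-U)_3^2\big)+\beta\sum_m\int_{S_m}\Big|u^m-U-\sum_ig_{im}\tau_i\,e_3\Big|^2,$$

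where all the fields are evaluated at height $z$. Each squared component is a link, since it involves only differences between the fields of two plies.

If the total energy vanishes, then $U=0$, and the other fields are rigid and vanish at height $z$. So the stack is coercive, and it is attainable by Proposition 4.1.

Let $\beta\to\infty$, with $\Lambda$ fixed. Weak compactness gives (C1), and the inclusion map gives (C2). We obtain an attainable system in which the penalized quantities vanish. A field of $K(S)$ is determined by its values at height $z$, so the constraints read

$$W^i=U+\Lambda\tau_i\,e_1\ \text{ on }D'\times I,\qquad u^m=U+\sum_ig_{im}\tau_i\,e_3\ \text{ on }S_m\times\{z\}.\tag{5.2}$$

The energy of this system is that of the plies plus $\sum_i|D'|^{-1}\int_{D'}\tau_i^2$.

We claim that these systems converge to $\mathcal P(\theta,g)$ as $\Lambda\to\infty$. Their densities converge in $L^1(Q)$.

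Consider a sequence of bounded energy. The ply $P_0$ bounds $U$ in $K_0(D)$. The strain of $W^i$ is $e'(U)+\Lambda e'(\tau_ie_1)$, and $|e'(\tau_ie_1)|^2\ge|\nabla\tau_i|^2/2$. Since the new plies have thickness $1/\Lambda$, we get

$$\Lambda\int_{D'}|\nabla\tau_i|^2\,dx'\le C.$$

Up to subsequences, $U$ converges weakly, and $\tau_i$ converges in $H^1(D')$ to a constant $t_i$. The fields $u^m$ have bounded strains and, by (5.2), are bounded in $L^2(S_m\times\{z\})$. They are therefore bounded in $K(S_m)$.

Their weak limits equal $U+\sum_ig_{im}t_ie_3$ at height $z$, hence everywhere. In particular their strain is $e'(U)$. Condition (C1) follows by lower semicontinuity and Rellich's theorem, after discarding the energy of the new plies and noting that $W^i_3=U_3$.

For (C2), take $W^i=U+\Lambda t_ie_1$ and $u^m=U+\sum_ig_{im}t_ie_3$. The energy of the new plies is then $O(1/\Lambda)$. □

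**Lemma 5.3** *Let $\theta_n\overset*\rightharpoonup\theta$, with $\int_I\theta_n\,dx_3\ge c>0$. Assume that*

$$\int_Ix_3^k\,\theta_n\,dx_3\to\int_Ix_3^k\,\theta\,dx_3\quad\text{in }L^1(D),\qquad k=0,1,2,$$

*and that $g^n_i\leadsto g_i$ for each $i$. Then the data of $\mathcal P(\theta_n,g^n)$ converge to those of $\mathcal P(\theta,g)$.*

PROOF. By (2.3), the forms $a_n$ are uniformly coercive on $K_0(D)\times\mathbb R^N$. Their first term is $\int_D|M_n^{1/2}E|^2dx'$, where $E=(e(\zeta),\nabla^2w)$ and the nonnegative matrices $M_n$ depend linearly on the three moments. These matrices are bounded and converge in measure to the matrix $M$ associated with $\theta$.

Thus $E_n\rightharpoonup E$ implies $M_n^{1/2}E_n\rightharpoonup M^{1/2}E$ in $L^2(D)$. Together with Rellich's theorem, this gives (C1). The identity maps give (C2). □

PROOF OF THEOREM 5.1. For $J_0=(-\eta,\eta)$, let $\theta^\eta$ be equal to $1$ on $D\times J_0$ and to $\theta$ elsewhere. Let $g^\eta$ be equal to $0$ on $D\times J_0$ and to $g$ elsewhere. By Lemma 5.3, applied as $\eta\to0$, it is enough to attain $\mathcal P(\theta^\eta,g^\eta)$.

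Take the squares of a grid of side $1/n$ which are compactly contained in $D$, and divide $I\setminus\overline J_0$ into intervals of length at most $1/n$. In each of the resulting boxes place a concentric tile. Its horizontal sides are those of the box multiplied by $1-1/n$. Its height is that of the box multiplied by $(1-1/n)\bar\theta$, where $\bar\theta$ is the average of $\theta$ in the box. We omit the tile if $\bar\theta=0$.

Let $\theta_n$ be the characteristic function of the union of $D\times J_0$ and of the tiles. Let $g^n$ be equal on each tile to the value of $g$ at its centre, and to zero elsewhere. By Lemma 5.2, $\mathcal P(\theta_n,g^n)$ is attainable.

Clearly $\theta_n\overset*\rightharpoonup\theta^\eta$, $g_i^n\leadsto g_i^\eta$, and $\int_I\theta_n\,dx_3\ge2\eta$. Outside a subset of $D$ of vanishing area, each moment of $\theta_n$ differs by $O(1/n)$ from the average, on the corresponding square, of the moment of $\theta^\eta$. The moments therefore converge in $L^1(D)$, and Lemma 5.3 concludes the proof. □

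## 6 Characterization of the limit responses

The remaining arguments concern operators only.

**Lemma 6.1** *Let $\theta$ be nondegenerate, and let $b\le b_\theta$ be a closed form on $H_\theta$. Then the response of $b$ is attainable. If $b$ has compact resolvent, its data are attainable.*

PROOF. For $0<\eta<1$, set $b^\eta:=(1-\eta)b+\eta\lambda_1(\theta)\|\cdot\|^2_\theta$. These forms are still bounded by $b_\theta$. Their spectral measures and eigenvalues are the images of those of $b$ by the map $\lambda\mapsto(1-\eta)\lambda+\eta\lambda_1(\theta)$, so they converge as $\eta\to0$. We may therefore assume that $b$ has a bounded compliance operator $G$. By (2.2), $G\ge G_\theta$.

Let $\Pi_n$ be the orthogonal projection of $H_\theta$ on the polynomials of degree at most $n$, and set

$$G_n:=G_\theta+\Pi_n(G-G_\theta)\Pi_n.$$

Diagonalizing the second term, we see that $G_n$ has the form (5.1) with polynomial $g_i$. The corresponding data are attainable by Theorem 5.1.

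The operators $G_n$ are uniformly bounded and converge strongly to $G$. Hence $\psi(G_n)\to\psi(G)$ strongly for every continuous function $\psi$ on $[0,\infty)$. Taking $\psi(\gamma)=\varphi(1/\gamma)$, with $\varphi\in C([0,\infty])$, shows that the responses converge. If $G$ is compact, then $G_n\to G$ in norm, and the eigenvalues converge too. □

PROOF OF THEOREM 2.3. In view of Proposition 2.2, we only have to prove that (ii) implies (iii).

*Step 1: nondegenerate densities.* The map $v\mapsto\int\lambda\,d\mu_v$ is lower semicontinuous on $H_\theta$, so (2.5) extends to all $w\in H^2_0(D)$.

We use Naimark's dilation theorem [1, Appendix I]. It provides a separable Hilbert space $\hat H\supset H_\theta$ and a projection valued measure $\hat\Sigma$ on $[0,\infty]$, acting on $\hat H$, such that

$$\mu_f=\langle\hat\Sigma(\cdot)f,f\rangle\qquad\forall f\in H_\theta.$$

(One completes the simple $H_\theta$-valued functions for the product $\langle1_Ef,1_{E'}f'\rangle=\langle\Sigma(E\cap E')f,f'\rangle_\theta$, and lets $\hat\Sigma(E)$ be the multiplication by $1_E$.)

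We now represent the additional variables of $\hat H$ by deflections which vary across the thickness. The argument is of the type used in [12] to obtain weak operator closures from dilations.

Let $H^0\subset H_\theta$ be the closed subspace of the functions independent of $x_3$. Its orthogonal complement is infinite dimensional, because the measures $\theta(x',x_3)\,dx_3$ are nonzero and have no atoms. Let $(\psi_k)$ be an orthonormal basis of this complement. The space

$$H^n:=H^0\oplus\mathrm{span}(\psi_1,\dots,\psi_n)$$

has infinite codimension both in $H_\theta$ and in $\hat H$. Hence there is a unitary map $T_n:H_\theta\to\hat H$ which is the identity on $H^n$.

The measure $\Sigma_n:=T_n^*\hat\Sigma T_n$ is projection valued, and $\mu^n_f=\mu_f$ for all $f\in H^n$. Since $H^2_0(D)\subset H^0$, the closed form associated with $\Sigma_n$ is bounded by $b_\theta$. By Lemma 6.1, $(\theta,\Sigma_n)$ is attainable. The union of the increasing spaces $H^n$ is dense, so $(\theta,\Sigma_n)\to(\theta,\Sigma)$.

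*Step 2: general densities.* Let $\nu_0$ be the Dirac mass at $\lambda=0$, and set

$$\theta_n:=\Big(1-\frac1n\Big)\theta+\frac1n,\qquad\mu^n_f:=\Big(1-\frac1n\Big)\mu_f+\frac1n\|f\|^2_{L^2(Q)}\,\nu_0.$$

These responses converge to $(\theta,\Sigma)$, and their densities are nondegenerate. They satisfy (2.5), because $(1-1/n)b_\theta\le b_{\theta_n}$. We conclude by Step 1. □

PROOF OF THEOREM 2.4. Statement (i) is contained in Lemma 6.1. In (ii), necessity follows from Proposition 2.2 and the compactness of the space of responses.

For sufficiency, let $(w_k)$ be an orthonormal basis of $H^0$ made of eigenfunctions of $b_\theta$. Define

$$b^N(v):=\sum_{k\le N}\ell_k\langle v,w_k\rangle_\theta^2+\sum_{k>N}\lambda_k(\theta)\langle v,w_k\rangle_\theta^2\qquad\text{for }v\in H^0,$$

and $b^N:=+\infty$ elsewhere. Then $b^N\le b_\theta$ has compact resolvent, and $\lambda_k(b^N)=\ell_k$ for $k\le N$. By (i) its data are attainable. So is any of their cluster points as $N\to\infty$. □

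PROOF OF COROLLARY 2.5. Let $\theta$ have mass per unit area $\rho$. Taking $\zeta=0$ in (1.1), and using that $\int_Ix_3^2\theta\,dx_3$ is largest for $\theta=\theta_\rho$, we get $b_\theta\le b^*_\rho$. Equality holds for $\theta_\rho$, since $\int_Ix_3\theta_\rho\,dx_3=0$.

Necessity now follows from Proposition 2.2, after extracting a subsequence along which the full responses converge.

For sufficiency, identify $L^2(D,\rho\,dx')$ with the subspace $H^0$ of $H_{\theta_\rho}$. Extend $\Sigma$ to $H_{\theta_\rho}$ by placing the projection on $(H^0)^\perp$ at $\lambda=\infty$, and apply Theorem 2.3. □

PROOF OF COROLLARY 2.6. By Theorem 2.3, $\mathcal K$ is the set of attainable responses, so it is closed and hence compact. It is convex because $\theta\mapsto b_\theta(w)$ is concave. Every cluster point of almost minimizing responses lies in $\mathcal K$, and every point of $\mathcal K$ is attainable. This gives the two inequalities. □

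## 7 Explicit examples and some perspectives

In this section $\theta$ is nondegenerate, and $\rho\le1$ is bounded from below by a positive constant.

**Prescribing a static deflection.** Let $f\in L^2(Q)$ and $v\in H_\theta$ satisfy

$$\alpha:=\langle f,v-G_\theta f\rangle_\theta>0,$$

and set $g:=\alpha^{-1/2}(v-G_\theta f)$. The compact operator $G=G_\theta+\langle g,\cdot\,\rangle_\theta\,g$ satisfies $G\ge G_\theta$ and $Gf=v$. By Theorem 2.4 (i), it is attained by designs whose first eigenvalue stays away from zero. By Remark 2.7, their static deflections under $f$ converge strongly to $v$.

Thus every deflection on which the load does more work than on the Kirchhoff-Love deflection can be produced. This is a plate counterpart of the description of average stress and strain pairs in [15].

**Viscoelastic plates.** Let $b_0$ and $b_1$ be nonnegative continuous quadratic forms on $H^2_0(D)$, with $b_0$ coercive, and let $B_0,B_1:H^2_0\to H^{-2}$ be their operators. Let $R(t)=\int\cos(t\sqrt\lambda)\,d\nu(\lambda)$, where $\nu$ is a probability measure on $[0,\infty)$. An example is $R(t)=e^{-|t|/t_0}$. Consider the equation

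$$\rho\,\ddot w+B_0w+\int_0^tR(t-t')\,B_1\dot w(t')\,dt'=\rho f,\tag{7.1}$$

with zero initial data, understood through its Laplace transform.

**Corollary 7.1** *Equation (7.1) describes a limit of reduced responses of designs, with mass per unit area $\rho$, if and only if $b_0+b_1\le b^*_\rho$ on $H^2_0(D)$.*

PROOF. We use a conservative extension, as in [10]. Write $b_1(w)=\|Mw\|^2$, where $M$ is a bounded map from $H_0^2(D)$ into a Hilbert space $\mathcal X$. On $L^2(D,\rho\,dx')\oplus L^2(\nu;\mathcal X)$ consider the closed form

$$\hat b(w,y):=b_0(w)+\int\big\|Mw-\sqrt\lambda\,y(\lambda)\big\|^2d\nu(\lambda).$$

Let $\Sigma$ be the compression of its spectral measure to the first summand. Eliminating $y$ in the variational formula for the resolvent gives

$$\int\frac{d\mu_f}{\lambda+s}=\sup_w\Big\{2\langle f,w\rangle_\rho-s\|w\|_\rho^2-b_0(w)-b_1(w)\int\frac s{s+\lambda}\,d\nu\Big\}.$$

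The Euler equation of this problem is the Laplace transform of (7.1) at the point $\sqrt s$. So $\Sigma$ is the response described by (7.1). Its first moment is $\int\lambda\,d\mu_w=\hat b(w,0)=b_0(w)+b_1(w)$, and Corollary 2.5 applies. □

The designs conserve energy. The apparent dissipation is a transfer of energy to fine scale motions, which the weak limit does not see.

**The shortest time to rest.** Release the structure with zero velocity from the displacement $we_3$, where $w\in H_0^2(D)$. One may also use any displacement which differs from it by $o(1)$ for the mass form, such as the fields in (2.6). By (2.5), $\mu_w$ does not charge $\infty$, so the limit deflection is $\int\cos(t\sqrt\lambda)\,d\Sigma\,w$. We say that a response is *at rest after time $T>0$* if this deflection vanishes for all $t\ge T$ and all $w\in H^2_0(D)$.

**Corollary 7.2** *There is an attainable response with density $\theta$ which is at rest after time $T$ if and only if*

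$$T\ge\frac\pi{\sqrt{\lambda_1(\theta)}}.$$

PROOF. By Theorem 2.3, the question reduces to an extremal problem for characteristic functions solved by Bohman [3]. We recall the argument.

Assume that such a response exists, and let $w$ be a normalized first eigenfunction of $b_\theta$. The function $\gamma(t):=\int\cos(t\sqrt\lambda)\,d\mu_w$ is of class $C^2$, vanishes for $|t|\ge T$, and has a nonnegative Fourier transform. Moreover $\gamma(0)=1$ and $-\gamma''(0)\le\lambda_1(\theta)$.

The function $\Gamma(t):=\sum_{m\in\mathbb Z}(-1)^m\gamma(t-mT)$ contains only the frequencies $\xi\in(2\mathbb Z+1)\pi/T$, with coefficients $\hat\gamma(\xi)/T\ge0$. Both $\Gamma$ and $-\Gamma''$ are continuous and have nonnegative Fourier coefficients, so their Fourier series converge absolutely. Therefore

$$\lambda_1(\theta)\ge-\gamma''(0)=-\Gamma''(0)\ge\frac{\pi^2}{T^2}\,\Gamma(0)=\frac{\pi^2}{T^2}.$$

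Conversely, let $h(t):=\sqrt{2/T}\,\cos(\pi t/T)\,1_{\{|t|<T/2\}}$. Let $\nu$ be the image of the probability measure $(2\pi)^{-1}|\hat h(\xi)|^2d\xi$ by the map $\xi\mapsto\xi^2$. Then $\int\cos(t\sqrt\lambda)\,d\nu=(h*h)(t)$, which vanishes for $t\ge T$, and

$$\int\lambda\,d\nu=\int|h'|^2\,dt=\frac{\pi^2}{T^2}.$$

If $\pi^2/T^2\le\lambda_1(\theta)$, the response $\Sigma=\nu\,\mathrm{Id}$ satisfies (2.5), and so it is attainable. □

We close with three questions which our results do not cover.

First, the designs involve several separated length scales, and we give no rate of convergence. It would be useful to know how the complexity of a design must grow with the accuracy, and what remains attainable under a constraint on the smallest feature.

Second, we have considered transverse body forces only. In-plane forces and loads on the faces, which are allowed in [4], can do a finite amount of work on parts of vanishing mass. They call for a larger class of limits.

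Third, the bars of the connectors are slender, and the sliding plies have large displacements compared with the rest of the structure. Bounds on the stress, or stability against buckling, would presumably add restrictions to (1.3).
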